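\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Basins of attraction of high-index saddle dynamics\\ at isolated degenerate critical points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-index saddle dynamics (HiSD) converges locally to a Morse--Bott critical manifold of index $s$ and nullity $m$ for every choice of index between $s$ and $s+m$. We ask whether at least one fixed index still works when the degeneracy does not come from a critical manifold. For HiSD with accurate eigenvectors, we prove that a critical point of any nullity attracts an open set under a suitable index whenever the leading form of its reduced energy has no nonzero critical point. We identify admissible indices, the exact convergence rate, and the limiting direction of the gradient, which need not be a Hessian eigenvector. In contrast, every index attracts at most two orbits to the isolated saddle point of $x^4/4+y^3/3+5x^2y^2+17x^4y$. This failure has the smallest possible codimension: in generic families with at most five parameters every critical point attracts an open set for some index, and with six parameters this is false. Finally, at any isolated analytic critical point of nullity two, a linear preconditioner restores an open basin.
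\end{abstract}

\section{Introduction}
Saddle points determine the transition pathways of an energy landscape. Among the methods that search for them from a single initial guess are the dimer method \cite{HJ} and gentlest ascent dynamics \cite{EZ}. High-index saddle dynamics (HiSD) \cite{YZZ} extends this approach to saddle points of any index $k$. Running it for different values of $k$ produces a solution landscape \cite{YWCZZ}, which is meant to contain all critical points of the energy. For this purpose, each critical point should attract a set of positive measure for at least one $k$.

For a nondegenerate critical point, the Morse index is such a choice. Local convergence is known for the continuous dynamics \cite{YZZ,LO,SZZZ} and for the discrete algorithm \cite{LZCZ}. Luo, Yin, Zhang, and Zhang \cite{LYZZ} treated Morse--Bott critical manifolds of index $s$ and nullity $m$. They showed that every $k\in\{s,\dots,s+m\}$ gives linear convergence and that, under further assumptions, the gradient aligns with a Hessian eigenvector. Critical orbits of a symmetry group have since been treated by passing to the quotient \cite{LYZ}. These results require the Hessian to be invertible transversally to the critical set. They therefore exclude every isolated degenerate critical point, although such points necessarily appear at the bifurcations of parameter-dependent energies.

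For gradient flows, the basins of degenerate critical points have been studied through the leading Taylor form \cite{Sz,AHW}, and the basin of a degenerate saddle point often has measure zero. HiSD has $m+1$ candidate indices, so one may hope that one of them always succeeds. The intermediate indices are the difficult ones. Their eigenvectors split the kernel of the Hessian, generally have no limit at the critical point, and are determined by higher derivatives. To our knowledge, the question of whether some fixed index succeeds has not been addressed.

In this paper, we call a critical point \emph{visible} if it attracts an open set under HiSD with accurate eigenvectors and some fixed index. We obtain the following results.
\begin{itemize}
\item A critical point of any nullity and any order of degeneracy is visible if the leading form of its reduced energy has no nonzero critical point. We give admissible indices, the convergence rate, and the correct form of gradient alignment (Theorem~\ref{thm:leading}).
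\item Every isolated analytic critical point of nullity two is visible, or becomes visible after all but finitely many shears in a one-parameter family (Theorem~\ref{thm:shear}).
\item Some isolated saddle points have a basin of measure zero for every index. For the simplest type at which this happens, we determine the region of Taylor coefficients where it occurs, up to its boundary curves (Theorem~\ref{thm:invisible}).
\item In generic families with at most five parameters, in any dimension, all critical points are visible. With six parameters, this fails on an open set of planar families (Theorem~\ref{thm:families}).
\end{itemize}

The first result rests on an identity: for a homogeneous energy, the angular part of HiSD is a Riemannian gradient flow of $\|\nabla E\|^2$ on the sphere, near its minimizers and for suitable $k$. The use of $\|\nabla E\|^2$ as a Lyapunov function in the ambient space is due to \cite{LO} and is central in \cite{LYZZ}. We combine the identity with the length estimate of {\L}ojasiewicz \cite{Loj,AK}, applied to the radial projection as in the proof of Thom's gradient conjecture \cite{KMP}. Curves of least gradient norm also govern the alignment of gradient descent \cite{BBMS}.

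Section~\ref{sec:2} introduces the reduced energy and the HiSD method. Section~\ref{sec:3} contains the main results, Section~\ref{sec:4} works out two examples, and Section~\ref{sec:5} concludes. The lemmas are proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:2}
\subsection{Reduced energy}
Let $E\in\mathcal C^\infty(\mathbb R^d)$ have a critical point of index $s$ and nullity $m$. We place it at the origin, with $E(0)=0$. Write $H=\nabla^2E$, $L=\|H(0)\|$, $K=\operatorname{Ker}H(0)$, and $N=K^\perp$. Let $H_N$ be the restriction of $H(0)$ to $N$. We decompose $\theta=(z,w)\in K\oplus N$ and set $\eta=\nabla_wE$.

Since $H_N$ is invertible, $(z,\eta)$ are local coordinates, and the equation $\eta=0$ has a unique local solution $w=h(z)=O(\|z\|^2)$.

\begin{definition}[reduced energy]
The \emph{reduced energy} is $f(z)=E(z,h(z))$. If its Taylor series is nonzero, the first nonzero homogeneous term $F$ is its \emph{leading form}. The degree of $F$ is denoted by $p\geqslant3$.
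\end{definition}

The critical points of $E$ near the origin correspond to those of $f$. The Morse--Bott case is $f\equiv0$.

\subsection{Review of the HiSD method}
Let $S$ be a symmetric $n\times n$ matrix with eigenvalues $\lambda_1\leqslant\dots\leqslant\lambda_n$ and orthonormal eigenvectors $u_i$. Put $\lambda_0=-\infty$, $\lambda_{n+1}=+\infty$, and $\gap_k(S)=\lambda_{k+1}-\lambda_k$. Where this gap is positive, the reflection
\[
R_k(S)=I-2\sum_{i=1}^ku_iu_i^\top
\]
depends smoothly on $S$. On the open set $\Omega_k=\{\theta:\gap_k(H(\theta))>0\}$, the $k$-HiSD with accurate eigenvectors is
\begin{equation}\label{eq:flow}
\dot\theta=v(\theta):=-R_k(H(\theta))\nabla E(\theta).
\end{equation}
It is called idealized in \cite{LO,SZZZ}. The corresponding algorithm is
\begin{equation}\label{eq:alg}
\theta^{(n+1)}=\theta^{(n)}+\beta v(\theta^{(n)}),\qquad \beta>0,\quad \beta L<2.
\end{equation}
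For $2\times2$ matrices we have
\begin{equation}\label{eq:R1}
R_1(S)=\frac1{\gap_1(S)}\begin{pmatrix}S_{11}-S_{22}&2S_{12}\\2S_{12}&S_{22}-S_{11}\end{pmatrix},
\qquad \gap_1(S)^2=(S_{11}-S_{22})^2+4S_{12}^2.
\end{equation}

\begin{definition}[visibility]
A critical point is \emph{$k$-visible} if \eqref{eq:flow} converges to it from a nonempty open set of initial points, and the same holds for \eqref{eq:alg} with each admissible $\beta$. It is \emph{visible} if it is $k$-visible for some $k$. It is \emph{invisible} if, for every $k\in\{0,\dots,d\}$, the initial points from which \eqref{eq:flow} converges to it form a set of Lebesgue measure zero.
\end{definition}

Nondegenerate critical points are $s$-visible, since $Dv(0)=-|H(0)|$ for $k=s$. From now on $m\geqslant1$.

\subsection{Tools from real analytic geometry}\label{sec:tools}
If $\Psi$ is analytic on a Riemannian manifold, then near any point $\omega_0$ there are $C>0$ and $\vartheta\in[\frac12,1)$ such that \cite{Loj}
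\begin{equation}\label{eq:loj}
|\Psi-\Psi(\omega_0)|^\vartheta\leqslant C\|\operatorname{grad}\Psi\|.
\end{equation}

Theorem~\ref{thm:shear} also uses globally subanalytic sets and functions. These are the ones defined by first-order formulas from polynomials and from analytic functions on compact boxes. We need the following facts \cite{vdD,vdDM}.
\begin{enumerate}
\item[(i)] Such a function of $x$ is, for small $x>0$, a convergent Puiseux series, which may be differentiated term by term.
\item[(ii)] For small $x>0$, such a subset of the $(x,y)$-plane is a finite union of cells, each a graph or a band between two graphs. If its vertical slices are nonempty, it contains the graph of such a function.
\end{enumerate}
Consequently, an $O$- or $o$-estimate between such functions that holds along every such graph in a set holds uniformly on the set as $x\to0^+$.

\section{Analysis of HiSD beyond the Morse--Bott case}\label{sec:3}
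The monkey saddle $E=x^3/3-xy^2$ shows why the intermediate indices matter. Here $s=0$ and $m=2$. For $k=0$ and $k=2$, only three rays converge to the origin. For $k=1$, formula \eqref{eq:R1} gives $\dot\theta=-\|\theta\|\theta$, so every trajectory converges. The rotation of the eigenvectors around the origin turns the gradient into a radial field.

\subsection{Notations}
Norms are Euclidean or spectral. The letters $c,C$ denote positive constants, which may depend on $E$ and $\beta$ and may change from line to line. We write $A\asymp B$ if $cB\leqslant A\leqslant CB$. The following lemma compares $(s+j)$-HiSD for $E$ with $j$-HiSD for $f$.

\begin{lemma}[reduction to the kernel]\label{lem:red}
Fix $0\leqslant j\leqslant m$ and $C_0\geqslant1$, and let $k=s+j$. Suppose that $\theta=(z,w)$, $\Gamma>0$, and $0<\Lambda\leqslant1$ satisfy
\[
\|\nabla f(z)\|+\|\eta\|\leqslant C_0\Gamma,\qquad
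\|\nabla^2f(z)\|\leqslant C_0\Lambda,\qquad
\gap_j(\nabla^2f(z))\geqslant\Lambda/C_0.
\]
If $\varepsilon=\|\theta\|+\Gamma/\Lambda$ is sufficiently small, then $\theta\in\Omega_k$, $v=O(\Gamma)$, and
\begin{equation}\label{eq:red}
v_K=-R_j(\nabla^2f)\nabla f+O(\varepsilon\Gamma),\qquad
(Hv)_N=-|H_N|\eta+O(\varepsilon\Gamma).
\end{equation}
\end{lemma}

We apply this with a function $\Gamma=\Gamma(z)$ satisfying $\nabla\Gamma=O(\|z\|)$, and we set $\chi=\|\eta\|/\Gamma$. Along \eqref{eq:flow} we have $\dot\eta=(Hv)_N$. A step of \eqref{eq:alg} changes $\eta$ by $\beta(Hv)_N+O(\Gamma^2)$. Hence, as long as the lemma applies and $\chi\leqslant1$,
\begin{equation}\label{eq:chi}
\dot\chi\leqslant-c\chi+C\varepsilon,\qquad\text{respectively}\qquad
\chi^{(n+1)}\leqslant(1-c)\chi^{(n)}+C\varepsilon.
\end{equation}
Thus the bound $\chi\leqslant1$ is preserved while $\varepsilon$ is small, and $\chi\to0$ if $\varepsilon\to0$.

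For the algorithm, $z(t)$ denotes the piecewise linear curve with $z(n\beta)=z^{(n)}$. This lets us treat \eqref{eq:flow} and \eqref{eq:alg} together.

\subsection{Critical points of arbitrary nullity}
Write $z=r\omega$ with $r>0$ and $\omega$ in the unit sphere $\mathbb S$ of $K$. Put $M(\omega)=\nabla^2F(\omega)$. Euler's identity gives $M(\omega)\omega=(p-1)\nabla F(\omega)$. Define
\[
\Psi(\omega)=\tfrac12\|M(\omega)\omega\|^2=\tfrac12(p-1)^2\|\nabla F(\omega)\|^2.
\]
Where $\gap_j(M)>0$, we also define
\[
A=R_j(M)M,\qquad a=\omega^\top A\omega,\qquad b=-(A-aI)\omega.
\]
Up to a change of time, $a$ is the inward radial rate and $b$ is the angular velocity of $j$-HiSD for $F$.

\begin{lemma}[gradient structure on the sphere]\label{lem:sphere}
Where $\gap_j(M)>0$, the gradient of $\Psi$ on $\mathbb S$ is
\begin{equation}\label{eq:identity}
\operatorname{grad}\Psi=-(p-1)(I-\omega\omega^\top)(A+aI)\,b.
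\end{equation}
Let $\omega_0$ be a critical point of $\Psi$ with $\rho:=(p-1)\|\nabla F(\omega_0)\|>0$. Let $\mu_1\leqslant\dots\leqslant\mu_m$ be the eigenvalues of $M(\omega_0)$, with $\mu_0=-\infty$ and $\mu_{m+1}=+\infty$. If
\begin{equation}\label{eq:window}
\mu_j<\mu_{j+1},\qquad \mu_j<\rho,\qquad \mu_{j+1}>-\rho,
\end{equation}
then $a(\omega_0)=\rho$ and $A+aI$ is positive definite near $\omega_0$.
\end{lemma}

Condition \eqref{eq:window} always holds when $j$ is the number of negative eigenvalues of $M(\omega_0)$.

\begin{theorem}[visibility and convergence rate]\label{thm:leading}
Let $\omega_0$ be a local minimizer of $\|\nabla F\|$ on $\mathbb S$ with $\nabla F(\omega_0)\neq0$, and let $j$ satisfy \eqref{eq:window}. Then the origin is $(s+j)$-visible. From a nonempty open set of initial points, the solutions of \eqref{eq:flow}, and those of \eqref{eq:alg} with $t=n\beta$, satisfy
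\begin{equation}\label{eq:asym}
\|\theta\|\sim\big((p-2)\|\nabla F(\omega_0)\|\,t\big)^{-\frac1{p-2}},\qquad
\frac{\theta}{\|\theta\|}\to\omega_\infty,\qquad
\frac{\nabla E}{\|\nabla E\|}\to\frac{M(\omega_\infty)\omega_\infty}{\rho},
\end{equation}
where $\omega_\infty\in\mathbb S$ may depend on the solution and $M(\omega_\infty)^2\omega_\infty=\rho^2\omega_\infty$.

In particular, the origin is visible whenever $\nabla F\neq0$ on $\mathbb S$.
\end{theorem}

\begin{proof}
Choose a closed neighborhood $\mathcal D$ of $\omega_0$ in $\mathbb S$ on which $\gap_j(M)>0$, $A+aI$ is positive definite, $a\geqslant3\rho/4$, $\Psi\geqslant\Psi(\omega_0)$, and \eqref{eq:loj} holds. Since $b\perp\omega$, identity \eqref{eq:identity} gives
\begin{equation}\label{eq:angle}
b^\top\operatorname{grad}\Psi\leqslant-c\|b\|^2,\qquad
\|\operatorname{grad}\Psi\|\leqslant C\|b\|\qquad\text{on }\mathcal D.
\end{equation}

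Take $\Gamma=r^{p-1}$ and $\Lambda=r^{p-2}$, and consider the region $0<r\leqslant r_0$, $\omega\in\mathcal D$, $\chi\leqslant1$. There
\[
\nabla f=r^{p-1}(\nabla F(\omega)+O(r)),\qquad \nabla^2f=r^{p-2}(M(\omega)+O(r)).
\]
For small $r_0$, Lemma~\ref{lem:red} applies with $\varepsilon=O(r)$ and yields
\[
\dot z=-\frac{r^{p-1}}{p-1}\big(A(\omega)\omega+O(r)\big).
\]
This also holds for the interpolated algorithm, since one step changes $r$ by $O(r^2)$ and $\omega$ by $O(r)$. In the time $\mathrm d\tau=r^{p-2}\mathrm dt/(p-1)$, we obtain
\begin{equation}\label{eq:polar}
r'=-r\big(a(\omega)+O(r)\big),\qquad \omega'=b(\omega)+O(r).
\end{equation}
For small $r_0$ we have $r'\leqslant-\rho r/2$, and $\chi\leqslant1$ is preserved by \eqref{eq:chi}. A solution can therefore leave the region only if $\omega$ leaves $\mathcal D$.

Set $V=\Psi(\omega)-\Psi(\omega_0)+\kappa r^2>0$. For a sufficiently large constant $\kappa$, \eqref{eq:angle} and \eqref{eq:polar} give
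\[
V'\leqslant-c\|b\|^2+Cr\|b\|-\kappa\rho r^2\leqslant-c(\|b\|+r)^2.
\]
By \eqref{eq:loj}, \eqref{eq:angle}, and $2\vartheta\geqslant1$, we have $V^\vartheta\leqslant C(\|b\|+r)$. Hence $-(V^{1-\vartheta})'\geqslant c(\|b\|+r)$, and up to the exit time
\begin{equation}\label{eq:length}
\int\|\omega'\|\,\mathrm d\tau\leqslant C\int(\|b\|+r)\,\mathrm d\tau\leqslant CV(0)^{1-\vartheta}.
\end{equation}
On the open set $\{0<r<r_1,\ \|\omega-\omega_0\|<r_1,\ \chi<1\}$, the right-hand side tends to zero uniformly as $r_1\to0$. For small $r_1$, solutions starting in this set never leave the region.

For these solutions $-\dot r\asymp r^{p-1}$, so $r\to0$ and $\tau\to\infty$. By \eqref{eq:length}, $\omega$ converges to a point $\omega_\infty$ with $b(\omega_\infty)=0$. Then \eqref{eq:identity} and \eqref{eq:loj} give $\Psi(\omega_\infty)=\Psi(\omega_0)$. Thus $A\omega_\infty=a\omega_\infty$ with $a=\|M\omega_\infty\|=\rho$, and $M^2\omega_\infty=A^2\omega_\infty=\rho^2\omega_\infty$. It follows that
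\[
\dot r=-\big(\|\nabla F(\omega_0)\|+o(1)\big)r^{p-1}.
\]
Finally, $w=O(r^2)$, $\nabla_zE=r^{p-1}(\nabla F(\omega)+O(r))$, and $\eta=o(r^{p-1})$ by \eqref{eq:chi}. This proves \eqref{eq:asym}. For the last assertion, take a global minimizer $\omega_0$.
\end{proof}

\begin{remark}
For every $m$ and $p$, the condition $\nabla F\neq0$ on $\mathbb S$ holds for all forms with nonzero discriminant. The minimizer $\omega_0$ need not be isolated, and $M(\omega_0)$ may be singular.

Condition \eqref{eq:window} is the counterpart of the index flexibility in \cite{LYZZ}. Eigenvalues of $M(\omega_0)$ that are at most $-\rho$ are reflected, those that are at least $\rho$ are not, and those in between may be treated either way.
\end{remark}

\begin{remark}[gradient alignment]\label{rem:align}
The limiting gradient direction $g=M\omega_\infty/\rho$ satisfies $Mg=\rho\omega_\infty$. It is always an eigenvector of $M^2$, but it is an eigenvector of $M$ only if $g=\pm\omega_\infty$. Otherwise it mixes two eigenvectors with the opposite eigenvalues $\pm\rho$. Section~\ref{sec:ex1} shows that this happens for an open set of leading forms.
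\end{remark}

\subsection{Critical points of nullity two}
Let $m=2$, and let $z=(x,y)$ be orthonormal coordinates on $K$. The gradient of $F$ vanishes somewhere on $\mathbb S$ exactly when $F$ has a multiple real linear factor. After a rotation, $y^2$ then divides $F$, and we look for a basin tangent to the $x$-axis.

A \emph{horn} is a set $\{0<x<x_0,\ y_-(x)\leqslant y\leqslant y_+(x)\}$, where $y_-<y_+$ are $\mathcal C^1$ functions with $y_\pm\to0$ and $y_\pm'\to0$ as $x\to0^+$. Estimates on a horn are uniform as $x\to0^+$.

\begin{lemma}[trapping horn]\label{lem:horn}
Let $q\geqslant2$ and $j\in\{0,1,2\}$. Suppose that on a horn
\begin{equation}\label{eq:H1}
\|\nabla f\|\asymp x^q,\qquad x^q=o(\|\nabla^2f\|),\qquad \gap_j(\nabla^2f)\geqslant c\|\nabla^2f\|.
\end{equation}
Put $e=(e_1,e_2)=-R_j(\nabla^2f)\nabla f/\|\nabla f\|$. If $e_1\leqslant-c$ on the horn, $e_2\geqslant c$ on its lower edge, and $e_2\leqslant-c$ on its upper edge, then the origin is $(s+j)$-visible.
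\end{lemma}

\begin{lemma}[valley criterion]\label{lem:valley}
Let $q\geqslant2$ and $c_0\neq0$. Suppose that on a horn
\[
f_x=(c_0+o(1))x^q,\qquad f_y=O(x^q),\qquad |f_{xx}|+|f_{xy}|+x^q=o(|f_{yy}|).
\]
If $f_y$ has opposite signs on the two edges and $|f_y|\geqslant cx^q$ there, then the origin is visible.
\end{lemma}

Denote by $c_{il}$ the Taylor coefficient of $x^iy^l$ in $f$.

\begin{theorem}[degenerate cubic forms]\label{thm:cubic}
The origin is visible in each of the following cases.
\begin{enumerate}
\item[(a)] $F=c_{12}xy^2+c_{03}y^3$ with $c_{12}\neq0$, and $f$ has finite order along the branch of $\{f_y=0\}$ tangent to the $x$-axis.
\item[(b)] $F=c_{03}y^3$ and $c_{03}c_{40}c_{31}\neq0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The function $f_y(x,xu)/x^2=2c_{12}u+3c_{03}u^2+O(x)$ is smooth. By the implicit function theorem, the branch is a smooth graph $y_0(x)=O(x^2)$. By assumption,
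\[
f_x(x,y_0(x))=\frac{\mathrm d}{\mathrm dx}f(x,y_0(x))=(c_0+o(1))x^q
\]
with $c_0\neq0$, and $q\geqslant3$. On the horn $|y-y_0(x)|\leqslant x^{q-1}$, we have $f_{yy}=2c_{12}x+O(x^2)$ and $f_{xx},f_{xy}=O(x^2)$. Hence $f_x=(c_0+o(1))x^q$ and $f_y=O(x^q)$ there, with $f_y=\pm(2c_{12}+o(1))x^q$ on the edges. Lemma~\ref{lem:valley} applies.

(b) Replacing $x$ by $-x$ if necessary, we assume $c_{31}/c_{03}<0$. Choose $0<u_-<u_+$ on either side of the positive root of $3c_{03}u^2+c_{31}$. On the horn $y=ux^{3/2}$, $u\in[u_-,u_+]$,
\[
f_x=(4c_{40}+o(1))x^3,\quad f_y=(3c_{03}u^2+c_{31}+o(1))x^3,\quad f_{yy}=(6c_{03}u+o(1))x^{3/2},
\]
and $f_{xx},f_{xy}=O(x^2)$. Lemma~\ref{lem:valley} applies with $q=3$.
\end{proof}

The condition $c_{31}\neq0$ depends on the inner product, since a shear changes $c_{31}$. Applying HiSD to $E\circ S$ for an invertible matrix $S$ amounts to preconditioning, which has been used to accelerate HiSD at nondegenerate saddle points \cite{HSZZ}. At nullity two it also guarantees visibility.

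\begin{theorem}[visibility after preconditioning]\label{thm:shear}
Let $E$ be analytic near an isolated critical point of nullity two. If $F$ has no multiple real linear factor, the point is visible. Otherwise, choose coordinates such that $y^2$ divides $F$, and put $S_\sigma(x,y,w)=(x+\sigma y,y,w)$. Then the origin is visible for $E\circ S_\sigma$ for all but finitely many $\sigma\in\mathbb R$.
\end{theorem}

\begin{proof}
The first assertion follows from Theorem~\ref{thm:leading}. For the second, we use Section~\ref{sec:tools} throughout. An \emph{arc} is the graph of a globally subanalytic function $y(x)=o(x)$, $x>0$. On an arc, $y'(x)=o(1)$.

\emph{Step 1: the exceptional shears.}
Since $F_y(1,u)$ is a nonzero polynomial of degree at most $p-1$, we have $\|\nabla f\|\geqslant c|y|^{p-1}-Cx^p$ for $|y|\leqslant cx$. Put $\kappa=1/p$ and $\mathcal W=\{|y|\leqslant x^{1+\kappa}\}$. On an arc outside the interior of $\mathcal W$, we have $\|\nabla f\|/x^p\to\infty$, whereas $\nabla f(x,0)=O(x^p)$.

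Let $y_0$ be an arc that minimizes $\|\nabla f\|$ on each vertical slice of $\mathcal W$. Because the critical point is isolated, there is a rational $q\geqslant p$ such that
\[
x^{-q}\nabla f(x,y_0(x))\to(c_0,\xi_0)\neq0.
\]
Thus $q$ is the largest order of $\nabla f$ along an arc.

Let $\mathcal L$ be the set of finite limits of $x^{-q}\nabla f$ along arcs on which $\|\nabla^2f\|=O(x^{q-1})$. It does not contain $0$. Each such arc eventually lies in one of the finitely many cells of
\[
\{z\in\mathcal W:\|\nabla^2f\|\leqslant x^{q-1-\kappa/2}\}.
\]
On a vertical slice of a cell, $\nabla f$ varies by $O(x^{q+\kappa/2})$. Arcs in the same cell therefore have the same limit, and $\mathcal L$ is finite.

The reduced energy of $E\circ S_\sigma$ is $f(x+\sigma y,y)$. The shear maps arcs to arcs and multiplies $x$ by $1+o(1)$ on them. It preserves $q$ and replaces each $(l_1,l_2)\in\mathcal L$ by $(l_1,l_2+\sigma l_1)$. After excluding finitely many $\sigma$, it suffices to prove visibility under the assumption
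\begin{equation}\label{eq:generic}
l_2\neq0\qquad\text{for all }(l_1,l_2)\in\mathcal L.
\end{equation}

\emph{Step 2: an approximate Euler identity.}
Let $C_1^2=c_0^2+(|\xi_0|+1)^2$. Let $\mathcal B\subset\mathcal W$ be the horn whose slice at $x$ is the connected component of $\{y:\|\nabla f\|\leqslant C_1x^q\}$ containing $y_0(x)$. Put $\xi=f_y/x^q$.

Along any arc in $\mathcal B$, the vector $x^{-q}\nabla f$ has a limit $l=(l_1,l_2)$ with $\|l\|\geqslant\|(c_0,\xi_0)\|$. Integrating $f_x+f_yy'$ gives $f=(l_1/(q+1)+o(1))x^{q+1}$ on the arc. Since $f$ varies by $O(x^{q+1+\kappa})$ on a slice of $\mathcal B$, we get $l_1=c_0$, and hence $|l_2|\geqslant|\xi_0|$. Differentiating the Puiseux series of $\nabla f$ gives
\[
\nabla^2f\,(1,y')^\top=qx^{q-1}(l+o(1)).
\]
Therefore, uniformly on $\mathcal B$,
\begin{gather}
f_x=(c_0+o(1))x^q,\qquad |\xi|\geqslant|\xi_0|-o(1),\qquad \|\nabla^2f\|\geqslant cx^{q-1},\label{eq:B1}\\
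(f_{xx},f_{xy})=qx^{q-1}(c_0,\xi)+o(\|\nabla^2f\|).\label{eq:B2}
\end{gather}
On both edges of $\mathcal B$, we have $|\xi|\to|\xi_0|+1$.

\emph{Step 3: the case $\xi_0=0$.}
Here $c_0\neq0$. By \eqref{eq:generic}, there is $\epsilon\in(0,1)$ such that $|l_2|>\epsilon$ on $\mathcal L$. Consider the horn in $\mathcal B$ whose slices are the components of $\{|\xi|\leqslant\epsilon\}$ containing $y_0$. By the definition of $\mathcal L$, we have $\|\nabla^2f\|/x^{q-1}\to\infty$ on this horn. Then \eqref{eq:B2} gives $|f_{xx}|+|f_{xy}|+x^q=o(|f_{yy}|)$. In particular, $\xi$ is strictly monotone on each slice, so it takes the opposite values $\pm\epsilon$ on the edges. Lemma~\ref{lem:valley} applies.

\emph{Step 4: the case $\xi_0\neq0$.}
Replacing $y$ by $-y$ if necessary, we have $\xi\geqslant\xi_0/2>0$ on $\mathcal B$. We take $j=1$. By \eqref{eq:B2}, along each arc in $\mathcal B$ either $f_{xy}\asymp\|\nabla^2f\|\asymp x^{q-1}$, or $|f_{xx}|+|f_{xy}|=o(|f_{yy}|)$. In both cases $\gap_1(\nabla^2f)\asymp\|\nabla^2f\|$, so \eqref{eq:H1} holds on $\mathcal B$. By \eqref{eq:R1} and \eqref{eq:B2},
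\[
R_1(\nabla^2f)=\begin{pmatrix}\cos\phi&\sin\phi\\ \sin\phi&-\cos\phi\end{pmatrix},\qquad \sin\phi\geqslant-o(1).
\]
Choose $\epsilon>0$ such that $f_y/\|\nabla f\|\geqslant3\epsilon$ on $\mathcal B$. With $e$ as in Lemma~\ref{lem:horn}, we have $\nabla f/\|\nabla f\|=-R_1e$, and so $3\epsilon\leqslant-e_1\sin\phi+e_2\cos\phi$. For small $x$ this excludes $e_1\geqslant0$ when $|e_2|\leqslant\epsilon$. Hence
\begin{equation}\label{eq:inward}
|e_2|\leqslant\epsilon\quad\Longrightarrow\quad e_1\leqslant-\sqrt{1-\epsilon^2}.
\end{equation}

From $y_0$ to either edge of $\mathcal B$, the function $\xi$ increases by $1+o(1)$ over a distance at most $2x^{1+\kappa}$. The mean value theorem gives arcs $y_1<y_0<y_2$ in $\mathcal B$ with $f_{yy}\leqslant-cx^{q-1-\kappa}$ on $y_1$ and $f_{yy}\geqslant cx^{q-1-\kappa}$ on $y_2$. By \eqref{eq:B2}, $R_1\to\diag(1,-1)$ on $y_1$ and $R_1\to\diag(-1,1)$ on $y_2$. Thus $e_2\geqslant2\epsilon$ on $y_1$ and $e_2\leqslant-2\epsilon$ on $y_2$.

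Let $y_+(x)$ be the first point above $y_1(x)$ where $e_2=-\epsilon$, and let $y_-(x)$ be the last point below $y_+(x)$ where $e_2=\epsilon$. These arcs bound a horn on which $|e_2|\leqslant\epsilon$. By \eqref{eq:inward}, Lemma~\ref{lem:horn} applies to it.
\end{proof}

\subsection{Invisible saddle points}
We now examine the case $c_{31}=0$ left out of Theorem~\ref{thm:cubic}(b). Let $d=m=2$, so that $f=E$. Replacing $E$ by $c'E(\lambda x,\pm\lambda y)$ with $c',\lambda\neq0$ only rescales the dynamics, and exchanges $k$ with $2-k$ if $c'<0$. We may therefore normalize
\begin{equation}\label{eq:E6}
F=\tfrac13y^3,\qquad c_{40}=\tfrac14,\qquad c_{31}=0.
\end{equation}
Two further coefficients decide the outcome. Put
\[
\alpha=c_{22},\qquad\delta=c_{41},\qquad
\delta_0=\delta-(\alpha-1)^2,\qquad \delta_1=\delta-\alpha^2+\tfrac32\alpha.
\]

\begin{theorem}[criterion for invisibility]\label{thm:invisible}
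Under \eqref{eq:E6}, the origin is an isolated critical point.
\begin{enumerate}
\item[(a)] If $\delta_0<0$, it is $0$-visible. If $\delta_1>0$, it is $1$-visible.
\item[(b)] If $\delta_0>0>\delta_1$, that is,
\begin{equation}\label{eq:region}
(\alpha-1)^2<\delta<\alpha^2-\tfrac32\alpha,
\end{equation}
it is invisible. For $k=0,1,2$, exactly $1,2,1$ nonconstant orbits of \eqref{eq:flow} converge to it, respectively.
\item[(c)] Suppose that \eqref{eq:region} holds and $E$ is even in $x$. For each $k$ and $\beta$, there is a neighborhood of the origin in which every sequence \eqref{eq:alg} converging to the origin lies on the $y$-axis.
\end{enumerate}
\end{theorem}

\begin{proof}
We use weighted polar coordinates $x=\varrho X$, $y=\varrho^2Y$, with $(X,Y)=(\cos\varphi,\sin\varphi)$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\begin{aligned}
E_x&=\varrho^3(X^3+O(\varrho)),&&\\
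E_y&=\varrho^4(P+O(\varrho)),&P&=Y^2+2\alpha X^2Y+\delta X^4,\\
E_{xx}-E_{yy}&=\varrho^2(D+O(\varrho)),&D&=(3-2\alpha)X^2-2Y,\\
E_{xy}&=\varrho^3(T+O(\varrho)),&T&=4X(\alpha Y+\delta X^2).
\end{aligned}
\end{equation}
Each remainder is $\varrho$ times a smooth function. Since $(X^3,P)\neq0$ on the circle, the critical point is isolated.

By \eqref{eq:R1}, the dynamics has the form $(\dot x/\varrho,\dot y/\varrho^2)=\nu\,(U_1,U_2)$, where $U$ is smooth up to $\varrho=0$ and
\begin{equation}\label{eq:U}
\begin{aligned}
k=0:&\quad \nu=\varrho^2,&U&=-(X^3,\ P)+O(\varrho),\\
k=1:&\quad \nu=\varrho^4/\gap_1(H),&U&=-(DX^3,\ 2TX^3-DP)+O(\varrho).
\end{aligned}
\end{equation}
The field for $k=2$ is the negative of that for $k=0$. For $X\neq0$, put $u=Y/X^2=y/x^2$ and $u_*=\frac32-\alpha$, so that $D=2X^2(u_*-u)$. At $\varrho=0$, direct expansion gives $XU_2-2YU_1=-X^5Q_0(u)$ for $k=0$ and $XU_2-2YU_1=-X^7Q_1(u)$ for $k=1$, where
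\begin{equation}\label{eq:Q}
\begin{aligned}
Q_0(u)&=(u+\alpha-1)^2+\delta_0,\\
Q_1(u)&=8(\alpha u+\delta)+2(u-u_*)\big(u^2+(2\alpha+2)u+\delta\big)\\
&=2(u-u_*)\big((u+\alpha+1)^2+\delta_0\big)+8\delta_1.
\end{aligned}
\end{equation}

(a) Let $x>0$, and let $u$ range over a compact interval, which we take below $u_*$ if $k=1$. Then $\dot x=-x^3(1+O(x))$ and
\[
\dot u=-x^2\big(Q_0(u)+O(x)\big)\quad(k=0),\qquad
\dot u=-x^2\Big(\frac{Q_1(u)}{2(u_*-u)}+O(x)\Big)\quad(k=1).
\]
These relations also hold for the interpolated algorithm, since a step changes $x$ by $O(x^3)$ and $u$ by $O(x^2)$. If $\delta_0<0$, there are $u_-<u_+$ with $Q_0(u_-)<0<Q_0(u_+)$. If $\delta_1>0$, there are $u_-<u_+<u_*$ with $Q_1(u_-)<0<Q_1(u_+)$. In each case the horn $u_-\leqslant u\leqslant u_+$ is forward invariant for small $x$, and $x\to0$ in it.

(b) Where $D=0$ on the circle, $T=4X^3\delta_1\neq0$. Hence $\gap_1(H)\geqslant c\varrho^3$. All three flows are therefore defined on a punctured neighborhood of the origin, and $\nu=O(\varrho)$. In the time $\mathrm d\tau=\nu\,\mathrm dt$, they extend smoothly to $\varrho=0$ as
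\begin{equation}\label{eq:blow}
\varrho'=-\varrho\,a(\varrho,\varphi),\quad \varphi'=b(\varrho,\varphi),\qquad
a=-\frac{XU_1+YU_2}{1+Y^2},\quad b=\frac{XU_2-2YU_1}{1+Y^2}.
\end{equation}

We list the zeros of $b(0,\cdot)$. The two poles $X=0$, $Y=\pm1$ are zeros for every $k$. There \eqref{eq:U} gives
\[
a=\partial_\varphi b=\tfrac12Y,\quad 1,\quad -\tfrac12Y\qquad\text{for }k=0,1,2,\text{ respectively}.
\]
Each pole is thus a hyperbolic saddle of \eqref{eq:blow}. For $k=0,2$ there are no other zeros, because $Q_0>0$. For $k=1$, \eqref{eq:Q} shows that $Q_1<0$ on $(-\infty,u_*]$. The finitely many other zeros therefore have $u>u_*$. At these points $U_1=-aX$, so $a=DX^2<0$.

Consider a nonconstant orbit that converges to the origin. Since $a$ is bounded, $\tau\to\infty$. For small $\varrho$, an angle at which $b(0,\cdot)\neq0$ can be crossed in only one direction. The function $b(0,\cdot)$ has finitely many zeros and takes both signs, so $\varphi$, lifted to $\mathbb R$, converges. Its limit is a zero of $b(0,\cdot)$, and $a\geqslant0$ there because $\varrho\to0$. The limit is therefore a pole with $a>0$.

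By the stable manifold theorem, exactly one orbit in $\{\varrho>0\}$ converges to each such pole. The numbers of these poles are $1,2,1$.

(c) Put $\Delta=\beta\nu=O(\varrho)$. One step replaces $(x,y)$ by $(\varrho(X+\Delta U_1),\varrho^2(Y+\Delta U_2))$. It changes $\log\varrho$ by $-\Delta(a+O(\varrho))$ and $\varphi$ by $\Delta(b+O(\varrho))$. The argument in (b), with $\tau=\sum\Delta$, shows that the angle of a nonzero convergent sequence tends to a pole with $a>0$.

By evenness, $U_1=X\widetilde U$, where $\widetilde U$ is smooth and vanishes at the poles when $\varrho=0$. One step multiplies $x$ by $1+\Delta\widetilde U$, so $x\neq0$ is preserved near the origin. Near the limiting pole, it multiplies $X$ by $1+\Delta(a+o(1))>1$. Since $X\to0$, the whole sequence has $x=0$.
\end{proof}

\begin{remark}
Adding a nondegenerate quadratic form in further variables gives invisible saddle points of any index $s$ in any dimension $d\geqslant s+2$. For $s\leqslant k\leqslant s+2$, the local flow is a product with one of the three planar flows. For any other $k$, one of the new coordinates grows exponentially unless it vanishes.
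\end{remark}

\subsection{Generic families of energies}
We equip the space $\mathcal C^\infty(\mathbb R^d\times\mathbb R^\ell)$ of $\ell$-parameter families with the Whitney topology. The polynomial
\begin{equation}\label{eq:Estar}
E_*(x,y)=\tfrac14x^4+\tfrac13y^3+5x^2y^2+17x^4y
\end{equation}
satisfies \eqref{eq:region}, since $16<17<17.5$.

\begin{theorem}[sharp number of parameters]\label{thm:families}
\leavevmode
\begin{enumerate}
\item[(a)] For every $d$ and every $\ell\leqslant5$, there is a residual set of families in which every critical point of every member is visible.
\item[(b)] For $d=2$ and $\ell=6$, there is a nonempty open set of families, each of which has a member with an invisible isolated critical point.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A degenerate critical point not covered by Theorems~\ref{thm:leading} and~\ref{thm:cubic} has its $7$-jet in one of the following semialgebraic sets. Codimensions are taken among jets with zero gradient.
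\begin{center}
\begin{tabular}{ll}
condition&codimension\\\hline
$m\geqslant3$&$6$\\
$m=1$ and $f=O(|z|^8)$&$1+5$\\
$m=2$ and the cubic part of $f$ vanishes&$3+4$\\
$m=2$, $F$ as in Theorem~\ref{thm:cubic}(a), and $f(x,y_0(x))=O(x^6)$&$3+1+2$\\
$m=2$, $F=c_{03}y^3$ after a rotation, and $c_{40}c_{31}=0$&$3+2+1$
\end{tabular}
\end{center}
Here nullity $m$ has codimension $m(m+1)/2$. Binary cubics with a double or triple factor have codimension $1$ or $2$, respectively. The remaining conditions are independent, because adding a polynomial in $z$ of order at least three to $E$ adds the same polynomial to $f$.

In the full jet space, these sets are finite unions of submanifolds of codimension at least $d+6>d+\ell$. By Thom's transversality theorem \cite{GG}, the map $(\theta,\lambda)\mapsto j^7E_\lambda(\theta)$ is transversal to all of them for a residual set of families. It then misses them.

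(b) We work with planar $5$-jets modulo constants. Let $\mathcal J$ be the linear subspace on which the coefficients of
\begin{equation}\label{eq:mono}
x,\ y,\ x^2,\ xy,\ y^2,\ x^3,\ x^2y,\ xy^2,\ x^3y
\end{equation}
vanish. By Theorem~\ref{thm:invisible}, every jet in $\mathcal J$ close to that of $E_*$ defines an invisible isolated critical point, and so do its rotations. Modulo $\mathcal J$,
\[
(x\partial_y-y\partial_x)E_*\equiv xy^2+9x^3y,\qquad
\partial_xE_*\equiv x^3+10xy^2+68x^3y,\qquad
\partial_yE_*\equiv y^2+10x^2y.
\]
By the first formula, the small rotations of these jets form a submanifold $\Sigma$ of codimension $8$. Consider
\[
E_\lambda=E_*+\lambda_1x+\lambda_2y+\lambda_3x^2+\lambda_4xy+\lambda_5x^2y+\lambda_6x^3y.
\]
The six added monomials and the three polynomials above span the same space as \eqref{eq:mono}. Hence $(\theta,\lambda)\mapsto j^5E_\lambda(\theta)$ meets $\Sigma$ transversally at $(0,0)$. This intersection persists for all nearby families.
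\end{proof}

\begin{remark}
In Arnold's classification \cite{AGV}, Theorem~\ref{thm:leading} covers the types $A_n$ and $D_4$, and Theorem~\ref{thm:cubic}(a) covers $D_n$ for $n\geqslant5$. Every critical point of Milnor number at most five is therefore visible in every inner product. This includes Thom's seven elementary catastrophes. The invisible points of Theorem~\ref{thm:invisible} have type $E_6$ and Milnor number six.
\end{remark}

\section{Examples}\label{sec:4}
\subsection{An intermediate index without gradient alignment}\label{sec:ex1}
Let $E=x^3/3+\gamma xy^2$ with $0<\gamma<1/2$. On the unit circle,
\[
\|\nabla E\|^2=\gamma^2+2\gamma(1+\gamma)x^2+O(x^4),
\]
so $\omega_0=(0,1)$ is a nondegenerate local minimizer. We have $M(\omega_0)=2\gamma\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\rho=2\gamma$, and \eqref{eq:window} selects $j=1$.

By Theorem~\ref{thm:leading}, an open set of $1$-HiSD trajectories converges tangentially to the $y$-axis, with $\|\theta\|\sim1/(\gamma t)$. The gradient direction tends to $(1,0)$, which makes an angle of $45^\circ$ with both limiting eigendirections of the Hessian. The minimizer persists when the cubic is perturbed, and so does the failure of alignment.

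The other two indices do not find this point. For $k=0$, a nonconstant convergent orbit has $x>0$ and $|\mathrm dy/\mathrm dx|\leqslant\sqrt\gamma$, so $|y|\leqslant\sqrt\gamma\,x$. If $y\neq0$, however,
\[
\frac{\mathrm d\log|y/x|}{\mathrm d\log(1/x)}=\frac{(1-2\gamma)x^2+\gamma y^2}{x^2+\gamma y^2}\geqslant1-2\gamma,
\]
which makes $|y/x|$ unbounded. The basin is therefore a half-line. The case $k=2$ follows from the symmetry $\theta\mapsto-\theta$.

\subsection{A saddle point missed by every index}
For the polynomial \eqref{eq:Estar}, we have $u_*=-7/2$ and
\[
Q_0(u)=(u+4)^2+1,\qquad Q_1(u)=(2u+7)\big((u+6)^2+1\big)-4.
\]
Consider trajectories near the parabolas $y=ux^2$. For $k=0$ they move inward, but $Q_0>0$ drives $u$ toward $-\infty$. For $k=2$ they move outward. For $k=1$ they move inward while $u<u_*$, but $Q_1<0$ drives them across $u=u_*$. There the lowest eigenvector turns from the $y$-direction to the $x$-direction, and the radial motion reverses. The two eigenvalues stay distinct, so this mechanism differs from the attraction to eigenvalue crossings found in \cite{LO}.

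The sheared energy $E_*(x+\sigma y,y)$ has $c_{31}=\sigma$. By Theorem~\ref{thm:cubic}(b), its critical point is visible for every $\sigma\neq0$. Thus the exceptional set in Theorem~\ref{thm:shear} can be nonempty, and visibility is not an invariant of the singularity type.

\section{Concluding remarks}\label{sec:5}
On a Morse--Bott manifold, every index from $s$ to $s+m$ succeeds. At an isolated degenerate critical point with a generic leading form, at least one does, and it can be read off from a minimizer of the gradient norm on a sphere in the kernel. All indices can fail, but only from codimension six on. Since the successful index may be an intermediate one, a search near a bifurcation should try the whole range.

Our results assume accurate eigenvectors. We have not treated the coupled HiSD in which the eigenvectors relax at a finite rate. We also do not know whether Theorem~\ref{thm:shear} has an analogue for $m\geqslant3$, that is, whether every isolated critical point of an analytic energy is visible for almost every inner product.

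\begin{thebibliography}{99}
\bibitem{AK} P.-A. Absil and K. Kurdyka, On the stable equilibrium points of gradient systems, Systems Control Lett., 55 (2006), pp.~573--577.
\bibitem{AHW} E. M. Achour, U. L. Hryniewicz, and M. Westdickenberg, Avoidance of non-strict saddle points by blow-up, arXiv:2511.23268.
\bibitem{AGV} V. I. Arnold, S. M. Gusein-Zade, and A. N. Varchenko, Singularities of Differentiable Maps, Vol.~I, Birkh\"auser, 1985.
\bibitem{BBMS} P. B\'egout, J. Bolte, T. Mariotti, and F. Silva, Gradient extremals, talwegs, valleys, and directional alignment for generic gradient descent, arXiv:2604.11213.
\bibitem{vdD} L. van den Dries, A generalization of the Tarski--Seidenberg theorem, and some nondefinability results, Bull. Amer. Math. Soc., 15 (1986), pp.~189--193.
\bibitem{vdDM} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, Duke Math. J., 84 (1996), pp.~497--540.
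\bibitem{EZ} W. E and X. Zhou, The gentlest ascent dynamics, Nonlinearity, 24 (2011), pp.~1831--1842.
\bibitem{GG} M. Golubitsky and V. Guillemin, Stable Mappings and Their Singularities, Springer, 1973.
\bibitem{HJ} G. Henkelman and H. J\'onsson, A dimer method for finding saddle points on high dimensional potential surfaces using only first derivatives, J. Chem. Phys., 111 (1999), pp.~7010--7022.
\bibitem{HSZZ} B. Huang, H. Su, L. Zhang, and J. Zhao, Computing saddle points in stiff problems via a preconditioned high-index saddle dynamics method, arXiv:2603.25390.
\bibitem{KMP} K. Kurdyka, T. Mostowski, and A. Parusi\'nski, Proof of the gradient conjecture of R.~Thom, Ann. of Math., 152 (2000), pp.~763--792.
\bibitem{LO} A. Levitt and C. Ortner, Convergence and cycling in walker-type saddle search algorithms, SIAM J. Numer. Anal., 55 (2017), pp.~2204--2227.
\bibitem{LYZ} Y. Lin, J. Yin, and L. Zhang, Symmetry-reduced high-index saddle dynamics for saddle point search under continuous symmetries, arXiv:2611.31930.
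\bibitem{Loj} S. {\L}ojasiewicz, Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels, in Les \'Equations aux D\'eriv\'ees Partielles, CNRS, 1963, pp.~87--89.
\bibitem{LYZZ} T. Luo, J. Yin, L. Zhang, and S. Zhang, Convergence of high-index saddle dynamics for degenerate saddle points on critical manifolds, arXiv:2602.01883.
\bibitem{LZCZ} Y. Luo, X. Zheng, X. Cheng, and L. Zhang, Convergence analysis of discrete high-index saddle dynamics, SIAM J. Numer. Anal., 60 (2022), pp.~2731--2750.
\bibitem{SZZZ} B. Shi, L. Zhang, X. Zheng, and S. Zhu, Asymptotic stability of high-index saddle dynamics, arXiv:2611.09049.
\bibitem{Sz} Z. Szafraniec, On the stable set of an analytic gradient flow, arXiv:2001.07192.
\bibitem{YWCZZ} J. Yin, Y. Wang, J. Z. Y. Chen, P. Zhang, and L. Zhang, Construction of a pathway map on a complicated energy landscape, Phys. Rev. Lett., 124 (2020), 090601.
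\bibitem{YZZ} J. Yin, L. Zhang, and P. Zhang, High-index optimization-based shrinking dimer method for finding high-index saddle points, SIAM J. Sci. Comput., 41 (2019), pp.~A3576--A3595.
\end{thebibliography}

\appendix
\section{Proofs of lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
The blocks of $H(\theta)$ satisfy $H_{KK},H_{KN}=O(\|\theta\|)$ and $H_{NN}=H_N+O(\|\theta\|)$. Since $w-h(z)=O(\|\eta\|)$ and $\nabla f(z)=\nabla_zE(z,h(z))$,
\begin{equation}\label{eq:grad}
\nabla E(\theta)=\big(\nabla f(z)+O(\|\theta\|\|\eta\|),\ \eta\big).
\end{equation}
The Schur complement $\widehat H=H_{KK}-H_{KN}H_{NN}^{-1}H_{NK}$ is smooth and equals $\nabla^2f(z)$ when $\eta=0$. Hence $\widehat H=\nabla^2f(z)+O(\Gamma)$.

The invariant subspace of $H(\theta)$ belonging to its $m$ eigenvalues near zero is the graph of a linear map $Z:K\to N$ with $Z=O(\|\theta\|)$. Define $B:K\to K$ by $H(u,Zu)=(Bu,ZBu)$, that is,
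\[
B=H_{KK}+H_{KN}Z,\qquad ZB=H_{NK}+H_{NN}Z.
\]
Substituting $Z=H_{NN}^{-1}(ZB-H_{NK})$ into the first equation gives $B=\widehat H+H_{KN}H_{NN}^{-1}ZB$. Therefore
\[
B=(I+O(\|\theta\|^2))\widehat H=\nabla^2f(z)+O(\varepsilon\Lambda).
\]

The symmetric matrix $\nabla^2f/\Lambda$ has norm at most $C_0$ and $j$th gap at least $1/C_0$. Its lowest $j$ eigenvalues can be enclosed by a contour of bounded length on which its resolvent is bounded. For small $\varepsilon$, this contour encloses exactly the lowest $j$ eigenvalues of $B/\Lambda$, and the two Riesz projections differ by $O(\varepsilon)$. The eigenvalues of $B$ are the eigenvalues $\lambda_{s+1},\dots,\lambda_{s+m}$ of $H(\theta)$, so $\theta\in\Omega_{s+j}$.

The projections belonging to the lowest $s$ and the highest $d-s-m$ eigenvalues of $H(\theta)$ differ from their values at $0$ by $O(\|\theta\|)$. Consequently,
\[
R_{s+j}(H(\theta))=\diag\big(R_j(\nabla^2f(z)),\ \sign H_N\big)+O(\varepsilon).
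\]
Together with \eqref{eq:grad} and $(Hv)_N=H_Nv_N+O(\|\theta\|\Gamma)$, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sphere}]
The reflection $R_j(M)$ commutes with $M$, so $A$ is symmetric and $A^2=M^2$. The Euclidean gradient of $\frac12(p-1)^2\|\nabla F\|^2$ at $\omega$ is $(p-1)^2M\nabla F=(p-1)A^2\omega$. Using $A\omega=a\omega-b$ twice gives
\[
A^2\omega=a^2\omega-(A+aI)b.
\]
Projecting onto $\omega^\perp$ proves \eqref{eq:identity}.

At a critical point $\omega_0$, the vector $M^2\omega_0$ is parallel to $\omega_0$, so $M^2\omega_0=\rho^2\omega_0$. Thus $\omega_0$ lies in the sum of the eigenspaces of $A$ for $\pm\rho$. The eigenvalues of $A$ are $-\mu_1,\dots,-\mu_j,\mu_{j+1},\dots,\mu_m$, and all of them exceed $-\rho$ by \eqref{eq:window}. Hence $A\omega_0=\rho\omega_0$, $a(\omega_0)=\rho$, and $A+aI$ is positive definite at $\omega_0$. It remains so nearby by continuity.
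\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:horn}]
Take $\Gamma=x^q$ and $\Lambda=\|\nabla^2f\|$. While $z$ is in the horn and $\chi\leqslant1$, Lemma~\ref{lem:red} applies with $\varepsilon=o(1)$ and gives
\[
\dot z=\|\nabla f\|\,(e+o(1)).
\]
A step of the algorithm has length $O(x^q)$. Along it, $\nabla f$ changes by $O(x^{q+1})$ and $\nabla^2f$ changes by $O(x^q)=o(\Lambda)$. The same relation therefore holds for the interpolated algorithm.

Since $y_\pm'=o(1)$, for small $x$ the quantity $y-y_+(x)$ strictly decreases on the upper edge and $y-y_-(x)$ strictly increases on the lower edge. Moreover, $-\dot x\asymp x^q$, and $\chi\leqslant1$ is preserved by \eqref{eq:chi}. Every solution that starts with $z$ in the interior of the horn, $x$ small, and $\chi<1$ thus stays in this region and converges to the origin.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:valley}]
On the horn, $f_{yy}$ has a constant sign $\varsigma$, and $\nabla^2f/|f_{yy}|\to\diag(0,\varsigma)$. Thus \eqref{eq:H1} holds for every $j$. If $\varsigma=1$, then $R_0=I$ and $R_1\to\diag(-1,1)$. If $\varsigma=-1$, then $R_1\to\diag(1,-1)$ and $R_2=-I$. In either case we can choose $j$ with $R_j\to\diag(\sign c_0,\varsigma)$, and then
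\[
e=-\frac{(|f_x|,\ \varsigma f_y)}{\|\nabla f\|}+o(1).
\]
Since $\varsigma f_y$ increases with $y$, it is negative on the lower edge and positive on the upper edge. The hypotheses of Lemma~\ref{lem:horn} follow.
\end{proof}

\end{document}
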